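\documentclass[onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Pvec}{\mathbf{P}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KT}{\mathbf{KT}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Hypercontractivity and consistent model selection\\ in a collection of dependent stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual criteria for the number of communities in multi-layer and dynamic Stochastic Block Models treat the layers as independent given the communities. We determine what happens when they are not. A fixed number $T$ of layers is observed on $n$ nodes. Given the communities, the pairs of nodes are independent, but the $T$ edges of a pair are coupled in an arbitrary way. We raise the likelihood of layer $t$ to a power $\beta_t\in(0,1]$ in the penalized Krichevsky--Trofimov (KT) criterion. For dense graphs with fixed non-degenerate parameters and distinguishable communities, we prove that the resulting estimator is strongly consistent if and only if $\beta$ lies in the hypercontractivity ribbons of the couplings. Otherwise the multi-layer estimator selects $n^{1/3+o(1)}$ communities, and no sublinear penalty restores consistency. Thus the weights $\beta_t=1/T$ always succeed, whereas the unweighted estimator succeeds only for independent layers. In the dense multi-layer model it already fails for a correlation much larger than $(\log n)/n$, and this order is sharp for two layers. Away from its boundary, and under a regularity condition on the couplings, the dichotomy extends to sparse graphs with diverging degrees, with a sublinear term added to the penalty at low degrees.
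\end{abstract}

\section{Introduction}

Many data sets consist of several networks on one set of nodes, recorded for different kinds of relation or at different dates. The Stochastic Block Model (SBM) \cite{HLL} describes each network through hidden communities, and the number of communities, called the order, has to be inferred from the data. A collection should carry more information on the order than a single network. The standard way to pool this information is to multiply the likelihoods of the layers.

For one graph, order estimation is well developed. The Integrated Classification Likelihood (ICL) \cite{DPR,CoLa} and a variational Bayes criterion \cite{LBA} are common in practice. Penalized likelihood was first shown to be consistent with penalties at least linear in the number $n$ of nodes \cite{WB,Hu}. Cerqueira and Leonardi \cite{CL} reached a penalty of order $k^3\log n$, with no prior bound on the order, by using the Krichevsky--Trofimov (KT) mixture \cite{KT} and an argument from hidden Markov models \cite{LN,GB}. The same order of penalty is now known to suffice for the normalized maximum likelihood \cite{CB} and for the maximum likelihood \cite{CLM}. Arts \cite{Arts} extended the KT estimator to the multi-layer SBM (MLSBM) and to the dynamic SBM (DynSBM) of \cite{MM}, and raised the question of its robustness to misspecification.

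Both models of \cite{Arts} assume that the layers are independent given the communities. This is hard to defend when links persist over time or when one relation favours another. Block models with dependent layers have been proposed, and parameter estimation and community recovery have been studied in them \cite{BDLB,PHP,ADL,JLY,Shi}. For correlated edges in one graph, a composite likelihood criterion was proposed in \cite{SYF}. In other settings, misspecification is known to make the estimated number of mixture components diverge \cite{CCB}, and raising the likelihood to a power is a known remedy \cite{GvO,MD}. To our knowledge, no earlier result says how much dependence a pooled criterion tolerates, or which powers restore its consistency.

This article answers both questions for a fixed number $T$ of layers. Each layer is exactly an SBM, with edge probabilities in $(0,1)$ and distinguishable communities, but the $T$ edges of a pair of nodes may be coupled. We give layer $t$ a weight $\beta_t\in(0,1]$ in the KT criterion. The answer is expressed through the \emph{hypercontractivity ribbon} of the coupling, a notion going back to Ahlswede and G\'acs \cite{AG}. In the dense regime our results are as follows.
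\begin{enumerate}
\item For fixed couplings, the estimator is strongly consistent if and only if $\beta$ belongs to all their ribbons. Otherwise it grows polynomially, like $n^{1/3+o(1)}$ in the MLSBM. In particular, conditional independence is necessary for the consistency of the unweighted estimator, while the weights $1/T$ work for every coupling.
\item For fixed couplings, the MLSBM criterion gains asymptotically $\Delta\, n\log k$ from using $k$ communities, where $k\to\infty$ and $k\le\sqrt n/\log n$. The constant $\Delta$ is explicit and is positive exactly when $\beta$ leaves one of the ribbons. The penalty needed to prevent overestimation then jumps from order $\log n$ to at least order $n$.
\item The unweighted multi-layer KT estimator overestimates as soon as a correlation between two layers is much larger than $(\log n)/n$. For two layers this order is sharp, and it is only a logarithmic factor above the level $1/n$ below which dependence is undetectable.
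\end{enumerate}
The first two results also hold for the exact ICL and for the global optimum of the variational Bayes criterion, which is the approximation used in the simulations of \cite{Arts}. They extend to sparse layers of a common density with diverging degrees, subject to three qualifications. The negative results need a regularity condition on the couplings, the boundary of the dichotomy is not fully decided, and a sublinear term is added to the penalty when the degree is below a constant times $\log n$.

Section \ref{sec:model} describes the models. Section \ref{sec:est} defines the estimator and states the theorems. Section \ref{sec:proof} derives them from intermediate results, most of which are proved in the Appendix. Section \ref{sec:ex} gives three examples.

\section{Definition of a collection of dependent SBMs}\label{sec:model}

We write $[k]=\{1,\dots,k\}$, $\cB(p)$ for the Bernoulli law, $D(\cdot\|\cdot)$ for relative entropy and $\one=(1,\dots,1)$. We observe $A=(A^1,\dots,A^T)$, where each $A^t$ is the adjacency matrix of an undirected graph on $[n]$ without loops. The edge vector of a pair of nodes is $A_{ij}=(A_{ij}^1,\dots,A_{ij}^T)\in\{0,1\}^T$. For labels $z^t\in[k]^n$ and a symmetric matrix $P^t\in[0,1]^{k\times k}$, the likelihood of layer $t$ is
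\[
p(A^t\mid z^t,P^t)=\prod_{i<j}\bigl(P^t_{z_i^tz_j^t}\bigr)^{A^t_{ij}}\bigl(1-P^t_{z_i^tz_j^t}\bigr)^{1-A^t_{ij}} .
\]
In both models the label sequences $z_i=(z_i^1,\dots,z_i^T)$ are independent and identically distributed in a set $\cZ_k\subset[k]^T$. Their joint law is $\PP_\pi$, and $\Theta^k$ is the closed set of all parameters $(\pi,\Pvec)$, where $\Pvec=(P^1,\dots,P^T)$.

\paragraph{Multi-layer model} The set $\cZ_k$ consists of the constant sequences and is identified with $[k]$. The parameter $\pi$ is a probability vector. We put $\tau=1$.

\paragraph{Dynamic model} Here $\cZ_k=[k]^T$, and $\pi$ consists of the initial law and the transition matrix of a Markov chain. As in \cite{MM,Arts}, the diagonal of $P^t$ does not depend on $t$. We put $\tau=T$, so that $|\cZ_k|=k^\tau$ in both models.

\paragraph{Law of the data} The true labels $Z=(Z_1,\dots,Z_n)$ have law $\PP_{\pi^0}$, where $(\pi^0,\Pvec^0)\in\Theta^{k_0}$. A \emph{type} is a sequence $u\in\cZ_{k_0}$ such that $p_u=\PP(Z_1=u)>0$. We denote by $\cY$ the set of types and by $L$ its size. Given $Z$, the vectors $(A_{ij})_{i<j}$ are independent and
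\[
A_{ij}\mid\{Z_i=u,\,Z_j=v\}\sim\mu_{uv}.
\]
The \emph{coupling} $\mu_{uv}=\mu_{vu}$ is any law on $\{0,1\}^T$, possibly depending on $n$, whose $t$-th marginal is $\mu_{uv}^t=\cB(P^{0,t}_{u^tv^t})$. Conditionally independent layers correspond to product couplings.

\begin{ass}\label{ass1}
The parameter $\pi^0$ is fixed, and $\PP(Z_1^t=a)>0$ for all $a\in[k_0]$ and $t\in[T]$. We have $P^{0,t}=\rho_nS^t$ for fixed matrices $S^t$ with positive entries. Either $\rho_n=1$ and these entries are smaller than $1$ (dense regime), or $\rho_n\to0$ and $n\rho_n\to\infty$ (sparse regime). For $a\ne b$, the rows $S^t_{a\cdot}$ and $S^t_{b\cdot}$ differ for at least one $t$ in the MLSBM, and for every $t$ in the DynSBM.
\end{ass}

This assumption is in force throughout, and we write $d_n=n\rho_n$. In the MLSBM no single layer has to separate all the communities. The next assumption is not needed for consistency.

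\begin{ass}\label{ass2}
In the dense regime the couplings do not depend on $n$. In the sparse regime, $\mu_{uv}(x)/\rho_n$ has a limit $\psi_{uv}(x)$ for each $x\neq0$, and every $x\ne0$ with $\mu_{uv}(x)>0$ is dominated coordinatewise by some $x'$ with $\psi_{uv}(x')>0$.
\end{ass}

The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$ or $k$. We abbreviate ``eventually almost surely as $n\to\infty$'' to e.a.s. All such statements come from the Borel--Cantelli lemma, so the joint law of the data across different values of $n$ is irrelevant.

\section{The weighted Krichevsky--Trofimov estimator}\label{sec:est}

\subsection{Definition of the estimator}

Let $\nu_k$ be the product prior on $\Theta^k$ under which each probability vector in $\pi$ is $\operatorname{Dirichlet}(1/2,\dots,1/2)$ and each free entry of $\Pvec$ is $\operatorname{Beta}(1/2,1/2)$. Fix weights $\beta\in(0,1]^T$. For $z\in\cZ_k^n$ put
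\[
\cL^\beta(z,\Pvec)=\prod_{t=1}^Tp(A^t\mid z^t,P^t)^{\beta_t},\qquad
\KT^\beta_k(z,A)=\int\PP_\pi(z)\,\cL^\beta(z,\Pvec)\,d\nu_k,\qquad
\KT^\beta_k(A)=\sum_{z\in\cZ_k^n}\KT^\beta_k(z,A).
\]
The weights do not act on the law of the labels. We also write $\KT_k(z)=\int\PP_\pi(z)\,d\nu_k$. A family of statistics $(\cC_k)$ is an \emph{admissible criterion} if
\begin{equation}\label{eq:adm}
\max_{z}\log\KT^\beta_k(z,A)\le\cC_k\le\log\KT^\beta_k(A).
\end{equation}
For $\beta=\one$, the right side is the KT criterion and the left side is the exact ICL \cite{CoLa}. The maximum of the variational lower bound on $\log\KT_k^\beta(A)$ \cite{LBA} is also admissible, because the variational family allows the labels to be deterministic.

For some $\epsilon>0$ let $\pen(k)=\sum_{i=1}^{k-1}(R_i+1+\epsilon)\log n$, where
\[
R_i=\frac{Ti(i+1)+i-1}{2}\quad\text{(MLSBM)},\qquad
R_i=i+\frac{(T+1)i(i-1)+i-1}{2}\quad\text{(DynSBM)}.
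\]

\begin{definition}[Weighted estimator]
Given an admissible criterion and a sequence $0\le\zeta_n=o(n)$, let
\[
\hat k=\underset{1\le k\le n}{\arg\max}\ \bigl\{\cC_k-\pen(k)-(k-1)\zeta_n\bigr\}.
\]
\end{definition}

In the MLSBM, the choice $\beta=\one$, $\cC_k=\log\KT^\one_k(A)$, $\zeta_n=0$ gives the estimator of \cite{Arts}. The dynamic estimator of \cite{Arts} is conditioned on the initial labels. We integrate them out, since they are not observed, and enlarge the penalty accordingly.

\begin{definition}[Hypercontractivity ribbon]
For a law $\mu$ on $\{0,1\}^T$ with non-degenerate marginals and for $\gamma\in(0,\infty)^T$, let
\[
\kappa(\mu,\gamma)=\sup_{\tilde\mu\ll\mu,\ \tilde\mu\ne\mu}\ \frac{\sum_{t}\gamma_tD(\tilde\mu^t\|\mu^t)}{D(\tilde\mu\|\mu)} .
\]
The ribbon of $\mu$ is the set of $\gamma$ such that $\kappa(\mu,\gamma)\le1$. We put $\kappa_n(\gamma)=\max_{u,v}\kappa(\mu_{uv},\gamma)$.
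\end{definition}

This is the entropic description of the ribbon \cite{CCE,Nair,BG}. Under Assumption \ref{ass2}, $\kappa(\mu_{uv},\beta)$ has a limit $\kappa_{uv}$. In the sparse regime, Lemma \ref{lem:hc} below gives
\begin{equation}\label{eq:sparse}
\kappa_{uv}=\max\Bigl\{\textstyle\sum_t\beta_tx_t:\ \psi_{uv}(x)>0\Bigr\}.
\end{equation}
Finally, we set
\[
\kappa_u=\max_v\kappa_{uv},\qquad \kappa_\infty=\max_u\kappa_u,\qquad \Delta=\sum_{u\in\cY}p_u\,(\kappa_u-1)_+ .
\]

\subsection{The main theorems}

\begin{theorem}[Dichotomy]\label{thm1}
Consider the MLSBM or the DynSBM under Assumption \ref{ass1}, with any admissible criterion.
\begin{enumerate}
\item[(i)] There is $c_*>0$, depending only on $\beta$, $\pi^0$ and $S^1,\dots,S^T$, with the following property. If $\kappa_n(\beta)\le1$ and $\zeta_n\ge ne^{-c_*d_n}-1$ for all large $n$, then $\hat k=k_0$ e.a.s. In particular one may take $\zeta_n=0$ when $d_n\ge(\log n)/c_*$.
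\item[(ii)] If Assumption \ref{ass2} holds and $\kappa_\infty>1$, then $\hat k\to\infty$ almost surely. If moreover $\zeta_n=0$, then almost surely
\[
\frac1{3\tau}\le\liminf_{n\to\infty}\frac{\log\hat k}{\log n}\le\limsup_{n\to\infty}\frac{\log\hat k}{\log n}\le\frac13 ,
\]
so that $\hat k=n^{1/3+o(1)}$ in the MLSBM.
\end{enumerate}
\end{theorem}

Together with Lemma \ref{lem:hc}(a), this gives a complete answer for dense graphs.

\begin{cor}
In the dense regime with fixed couplings and $\zeta_n=0$, the estimator is strongly consistent if and only if $\beta$ lies in the ribbon of every $\mu_{uv}$. For $\beta=\one$ this holds if and only if the layers are independent given $Z$. For $\sum_t\beta_t\le1$ it always holds.
\end{cor}

In the sparse regime under Assumption \ref{ass2}, the theorem decides the cases $\kappa_\infty<1$ and $\kappa_\infty>1$. It decides the case $\kappa_\infty=1$ only if $\kappa_n(\beta)\le1$ for large $n$.

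\begin{remark}
The proof allows $\zeta_n$ to depend on the data, if the conditions on it hold almost surely. The choice $\zeta_n=n^2/(1+\sum_{i<j}A^1_{ij})$ is e.a.s.\ of order $n/d_n$, so it meets them. With $\beta=\one/T$, this gives an estimator that involves no unknown constant and is consistent for all couplings whenever $d_n\to\infty$.
\end{remark}

\begin{remark}
Part (i) uses the joint law of the layers only through inequality \eqref{eq:hc} below. For $\sum_t\beta_t\le1$ this is H\"older's inequality. In that case it is enough that each layer separately has its SBM law given $Z$, and dependence between different pairs in different layers is allowed as well.
\end{remark}

The next theorem measures the overfitting.

\begin{theorem}[Growth of the criterion]\label{thm2}
Let Assumptions \ref{ass1} and \ref{ass2} hold and let the criterion be admissible. For every $\delta>0$ there is $k_\delta$ such that e.a.s., for all $k_\delta\le k\le\sqrt n/\log n$,
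\[
\Delta-\delta\ \le\ \frac{\cC_k-\cC_{k_0}}{n\log k}\ \le\ \tau\Delta+\delta .
\]
\end{theorem}

\begin{remark}
When $\Delta>0$, the proof of Theorem \ref{thm1}(ii) gives $\hat k\to\infty$ for every non-negative penalty that is $o(n)$ at each fixed $k$. By Proposition \ref{prop:unif}, the maximized log-likelihood and the maximized complete log-likelihood are within $Ck^2\log n$ of admissible criteria. Hence Theorem \ref{thm2} and the divergence also apply to BIC and to the usual ICL.
\end{remark}

Our last theorem lets the dependence vanish. Define
\[
\omega_n=\max_{u,v,x}\Bigl|\mu_{uv}(x)-\prod_t\mu^t_{uv}(x_t)\Bigr|,\qquad
r_n=\max_{u,v}\ \max_{s\ne t}\ \bigl|\operatorname{Corr}_{\mu_{uv}}(x_s,x_t)\bigr| .
\]

\begin{theorem}[Critical amount of dependence]\label{thm3}
Consider the dense MLSBM under Assumption \ref{ass1} with $T\ge2$. Take $\beta=\one$, $\cC_k=\log\KT^\one_k(A)$ and $\zeta_n=0$.
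\begin{enumerate}
\item[(i)] There is $c'>0$ such that $\hat k=k_0$ e.a.s.\ if $\omega_n\le c'(\log n)/n$ for all large $n$.
\item[(ii)] If $nr_n/\log n\to\infty$, then $\PP(\hat k>k_0)\to1$.
\end{enumerate}
\end{theorem}

For $T=2$, $\omega_n$ is the largest absolute covariance, so $\omega_n$ and $r_n$ have the same order and the two parts match. For any $T$, given $Z$, the $\chi^2$ divergence of the data from the model with independent layers is at most $(1+C\omega_n^2)^{n^2}-1$. No test can therefore detect a dependence with $\omega_n=o(1/n)$.

\section{Key results and structure of the proofs}\label{sec:proof}

Let $\cL_0=\cL^\beta(Z,\Pvec^0)$ and $W=\PP_{\pi^0}(Z)\,\cL_0$. The likelihood ratio of layer $t$ is
\[
\Lambda_t=\Lambda_t(z,\Pvec)=\frac{p(A^t\mid z^t,P^t)}{p(A^t\mid Z^t,P^{0,t})},
\]
so that
\begin{equation}\label{eq:ratio}
\frac{\KT^\beta_k(A)}{W}=\int\sum_z\PP_\pi(z)\,\frac{\prod_t\Lambda_t^{\beta_t}}{\PP_{\pi^0}(Z)}\,d\nu_k .
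\end{equation}

\subsection{Uniform bound and hypercontractivity}

The first tool is the weighted form of the classical comparison used in \cite{CL,Arts}.

\begin{prop}\label{prop:unif}
For all $n\ge2$, $k\le n$, $z\in\cZ_k^n$ and $A$,
\[
\log\sup_{\Theta^k}\PP_\pi(z)\cL^\beta(z,\Pvec)\le\log\KT^\beta_k(z,A)+R_k\log n+Ck^2 .
\]
In particular, every admissible criterion satisfies
\begin{equation}\label{eq:k0}
\cC_{k_0}\ge\log W-R_{k_0}\log n-C .
\end{equation}
\end{prop}

The second tool collects properties of the ribbon. Parts (a) and (b) are classical \cite{AG,CCE,BG}.

\begin{lemma}\label{lem:hc}
\begin{enumerate}
\item[(a)] The constant $\kappa(\mu,\gamma)$ is homogeneous of degree one in $\gamma$ and is at most $\sum_t\gamma_t$. Moreover, $\kappa(\mu,\one)\le1$ if and only if $\mu$ is a product law.
\item[(b)] Let $X_1,\dots,X_N$ be independent vectors in $\{0,1\}^T$, and let $\gamma$ lie in the ribbon of the law of each of them. If $f_t\ge0$ is a function of $(X_1^t,\dots,X_N^t)$, then
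\begin{equation}\label{eq:hc}
\EE\prod_tf_t^{\gamma_t}\le\prod_t(\EE f_t)^{\gamma_t}.
\end{equation}
\item[(c)] In the sparse regime under Assumption \ref{ass2}, $\kappa(\mu_{uv},\beta)$ converges to the value \eqref{eq:sparse}.
\item[(d)] In the dense regime there is $C_1$ such that $\kappa_n((1-C_1\omega_n)\one)\le1$ whenever $C_1\omega_n\le1/2$.
\end{enumerate}
\end{lemma}

Both results are proved in Appendix \ref{app:A}.

\subsection{Non-overestimation and non-underestimation inside the ribbon}

The overestimation bounds of \cite{CL,Arts} rely on the true law belonging to the fitted model, and on the KT mixture being a probability. Neither holds here. Instead we fix a candidate labeling $z$ and sum over the possible \emph{true} labelings.

Call $y\in\cY^n$ \emph{balanced} if each type $u$ occurs at least $np_u/2$ times. For $z\in\cZ_k^n$, define
\[
m_t(z,y)=\min_{\phi:[k]\to[k_0]}\#\bigl\{i:\ S^t_{\phi(z_i^t)\,\cdot}\ne S^t_{y_i^t\,\cdot}\bigr\},\qquad m(z,y)=\sum_tm_t(z,y).
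\]
This measures how far $z$ is from being a refinement of $y$. The next two lemmas are proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:count}
For all $k$, $z\in\cZ_k^n$ and $\lambda>0$,
\[
\sum_{y\in\cY^n}e^{-\lambda m(z,y)}\le k_0^{kT}\exp(Tk_0ne^{-\lambda}).
\]
If $k<k_0$ and $y$ is balanced, then $m(z,y)\ge cn$.
\end{lemma}

\begin{lemma}\label{lem:layer}
There are $c_0,c_1>0$ and sets of graphs $G_t(y)$ such that, for large $n$, every balanced $y$ and every $t$,
\begin{enumerate}
\item[(a)] $\PP(A^t\notin G_t(y)\mid Z=y)\le n^{-2}$;
\item[(b)] for all $k$, $z$ and $\Pvec$, \ $\EE[1_{\{A^t\in G_t(y)\}}\Lambda_t\mid Z=y]\le\exp\{-c_1d_n(m_t(z,y)-2ne^{-c_0d_n})\}$.
\end{enumerate}
\end{lemma}

Let $\cG$ be the event that $Z$ is balanced and $A^t\in G_t(Z)$ for all $t$. By Hoeffding's inequality and Lemma \ref{lem:layer}(a), $\cG$ holds e.a.s.

\begin{prop}\label{prop:key}
Let $\gamma_0\in(0,1]$. There are $c_2,c_*>0$ such that the following holds for large $n$, with $\xi_n=ne^{-c_*d_n}$. If $\gamma\in[\gamma_0,1]^T$ and $\kappa_n(\gamma)\le1$, then for all $k$, $z$, $\Pvec$ and all balanced $y$,
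\begin{align}
\EE\Bigl[1_\cG\prod_t\Lambda_t^{\gamma_t}\Bigm|Z=y\Bigr]&\le\exp\{-c_2d_n\,m(z,y)+\xi_n/2\},\label{eq:key1}\\
\EE\Bigl[1_\cG\frac{\prod_t\Lambda_t^{\gamma_t}}{\PP_{\pi^0}(Z)}\Bigr]&\le
\begin{cases}k_0^{kT}e^{\xi_n}&\text{for every }k,\\ e^{-cnd_n}&\text{for }k<k_0.\end{cases}\label{eq:key2}
\end{align}
\end{prop}

\begin{proof}
Apply \eqref{eq:hc}, given $Z=y$, to $f_t=1_{\{A^t\in G_t(y)\}}\Lambda_t$. With $c_2=c_1\gamma_0$, Lemma \ref{lem:layer}(b) bounds the left side of \eqref{eq:key1} by $\exp\{-c_2d_nm(z,y)+2Tc_1d_nne^{-c_0d_n}\}$. Take $c_*=\min(c_0,c_2)/2$. Since $d_n\to\infty$, both $2Tc_1d_nne^{-c_0d_n}$ and $Tk_0ne^{-c_2d_n}$ are at most $\xi_n/2$ for large $n$. This proves \eqref{eq:key1}.

The left side of \eqref{eq:key2} is the sum of the left side of \eqref{eq:key1} over balanced $y$, so Lemma \ref{lem:count} gives the first bound. For $k<k_0$, the same lemma bounds this sum by $L^ne^{-cnd_n+n}$, which gives the second.
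\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(i)]
We use Proposition \ref{prop:key} with $\gamma=\beta$. By \eqref{eq:ratio}, the bounds \eqref{eq:key2} also hold for $\EE[1_\cG\KT_k^\beta(A)/W]$. For $k>k_0$, Markov's inequality with \eqref{eq:adm} and \eqref{eq:k0} gives
\[
\PP\bigl(\cG,\ \cC_k-\cC_{k_0}\ge\pen(k)-\pen(k_0)+\xi_n-1\bigr)
\le Ck_0^{kT}n^{R_{k_0}}e^{\pen(k_0)-\pen(k)}\le Ck_0^{kT}n^{-(1+\epsilon)(k-k_0)} .
\]
The sum over $k>k_0$ is $O(n^{-1-\epsilon})$. Since $(k-k_0)\zeta_n\ge\xi_n-1$, we get $\hat k\le k_0$ e.a.s. For $k<k_0$, the same argument gives $\cC_k-\cC_{k_0}\le-cnd_n$ e.a.s. The total penalty at $k_0$ is $o(n)$, so $\hat k\ge k_0$ e.a.s.
\end{proof}

\subsection{Overestimation outside the ribbon}

The three results of this subsection are proved in Appendix \ref{app:C}. Let $n_u$ be the number of nodes of type $u$, and let $\bar\kappa_u=\max\{1,\max_v\kappa(\mu_{uv},\beta)\}$, which is at most $T$.

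\begin{prop}[Upper bound]\label{prop:up}
E.a.s., for all $k\le n$,
\begin{align}
\log\frac{\KT^\beta_k(A)}{\cL_0}&\le\tau\sum_u(\bar\kappa_u-1)\,n_u\log k+Ck^2\log n,\label{eq:up1}\\
\max_{z,\Pvec}\ \log\prod_t\Lambda_t^{\beta_t}&\le\tau Tn\log k+Ck^2\log n.\label{eq:up2}
\end{align}
\end{prop}

For the lower bound we build spurious communities explicitly. We set aside many small groups of nodes, and attach each other node to a group towards which its edges are atypical. The attachment is paid for once, in the law of the labels, but it is rewarded in several layers. This is a covering argument of the kind used in source coding \cite{CK}. The next lemma provides the atypical patterns.

\begin{lemma}\label{lem:test}
Let Assumption \ref{ass2} hold, and fix $\delta\in(0,1/3)$ and $u,v\in\cY$. There are $k_\delta$ and $\varepsilon_n\to0$ with the following property. For large $n$ and $k_\delta\le k\le\sqrt n$, there exist $w\ge1$, $q\in[0,1]^T$ and $E\subset(\{0,1\}^T)^w$ such that $\varpi=\mu_{uv}^{\otimes w}(E)$ satisfies
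\[
\varpi\ge k^{-1+\delta/2},\qquad w/\varpi\le\varepsilon_nn,
\]
and every $(x_1,\dots,x_w)\in E$ satisfies
\begin{equation}\label{eq:test}
\sum_{l=1}^w\sum_t\beta_t\log\frac{\cB(q^t)(x_l^t)}{\mu^t_{uv}(x_l^t)}\ge(1-3\delta)\,\kappa_{uv}\log k .
\end{equation}
\end{lemma}

\begin{prop}[Lower bound]\label{prop:low}
Let Assumption \ref{ass2} hold. For every $\delta>0$ there is $k_\delta$ such that e.a.s., for all $k_\delta\le k\le\sqrt n$,
\[
\max_z\log\frac{\KT^\beta_k(z,A)}{\cL_0}\ge(\Delta-\delta)\,n\log k-Ck^2\log n .
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm2} and Theorem \ref{thm1}(ii)]
Put $F_k=\cC_k-\log\cL_0$. Almost surely $n_u/n\to p_u$, so \eqref{eq:up1} yields, uniformly in $k\le n$,
\begin{equation}\label{eq:F}
F_k\le(\tau\Delta+o(1))\,n\log k+Ck^2\log n .
\end{equation}
Since $\log\PP_{\pi^0}(Z)\ge-Cn$, inequalities \eqref{eq:k0} and \eqref{eq:F} show that $|F_{k_0}|\le Cn$ e.a.s. Also $k^2\log n=o(n)$ for $k\le\sqrt n/\log n$. Theorem \ref{thm2} now follows from \eqref{eq:F} and Proposition \ref{prop:low}, after increasing $k_\delta$.

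Suppose that $\kappa_\infty>1$, so that $\Delta>0$. Fix $K$. By \eqref{eq:F} and Proposition \ref{prop:low}, there is a fixed $k>K$ such that $F_k\ge\max_{j\le K}F_j+n$ e.a.s. The total penalty at $k$ is $o(n)$, so $\hat k>K$ e.a.s.

Now let $\zeta_n=0$ and $k^*=\lfloor n^{1/3}/\log n\rfloor$. Then $\pen(k^*)=o(n)$, and Proposition \ref{prop:low} gives
\[
F_{\hat k}-\pen(\hat k)\ge F_{k^*}-\pen(k^*)\ge(\Delta/3-o(1))\,n\log n .
\]
We have $\pen(k)\ge ck^3\log n$ for $k\ge2$. By \eqref{eq:F}, it follows that e.a.s.\ $F_k-\pen(k)<0$ for all $n^{1/3}\log n\le k\le n$. Hence $\hat k<n^{1/3}\log n$. A second use of \eqref{eq:F} gives $(\tau\Delta+o(1))\log\hat k\ge(\Delta/3-o(1))\log n$.
\end{proof}

\subsection{Vanishing dependence}

This subsection is set under the hypotheses of Theorem \ref{thm3}. Thus $d_n=n$, and $\xi_n\le1$ for large $n$. The following lemmas are proved in Appendix \ref{app:D}. The second uses the second moment method for high temperature spin glasses, as in \cite{ALR}.

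\begin{lemma}\label{lem:small}
With probability tending to one, $\KT_k^\one(A)\le n^CW$ for all $k\le k_0$.
\end{lemma}

\begin{lemma}\label{lem:split}
If $0<\lambda_n\to0$, then with probability tending to one, $\KT^\one_{k_0+2}(A)\ge n^{-C}W\exp(c\lambda_nnr_n)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm3}]
(i) Let $g=1-C_1\omega_n$. For large $n$ we have $g\ge1/2$, so $\kappa_n(g\one)\le1$ by Lemma \ref{lem:hc}(d). Let $\mathcal E$ be the event that \eqref{eq:up2} holds for all $k\le n$. On $\mathcal E$,
\[
\prod_t\Lambda_t\le\exp\{C_1\omega_n(Tn\log k+Ck^2\log n)\}\prod_t\Lambda_t^g\le n^{C_2c'k^2}\prod_t\Lambda_t^g ,
\]
where $C_2$ does not depend on $c'$. By \eqref{eq:ratio} and Proposition \ref{prop:key} with $\gamma_0=1/2$, the expectation $\EE[1_{\cG\cap\mathcal E}\KT_k^\one(A)/W]$ is at most $n^{C_2c'k^2}$ times the right side of \eqref{eq:key2}. This excludes $k<k_0$ as before.

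Since $\epsilon>0$ and $R_i\ge i^2/2$, there is $c_3>0$ such that $\pen(k)-\pen(k_0)\ge(R_{k_0}+1+c_3k^2)\log n$ for all $k>k_0$. Take $c'=c_3/(2C_2)$. Markov's inequality and \eqref{eq:k0} give
\[
\PP(\cG\cap\mathcal E,\ \hat k>k_0)\le C\sum_{k>k_0}k_0^{kT}n^{-1-c_3k^2/2},
\]
which is summable in $n$. Both $\cG$ and $\mathcal E$ hold e.a.s., so (i) follows.

(ii) Take $\lambda_n=(\log n/(nr_n))^{1/2}$. Then $\lambda_n\to0$ and $\lambda_nnr_n/\log n\to\infty$. By the two lemmas, with probability tending to one the penalized criterion is larger at $k_0+2$ than at every $k\le k_0$.
\end{proof}

\section{Examples}\label{sec:ex}

All three examples are multi-layer models.

\paragraph{Two correlated dense graphs} Let $k_0=1$ and $T=2$, with edge probabilities $1/2$ and a fixed correlation $r$. By the two-function form of Bonami's inequality \cite{OD}, the ribbon is the set of $\beta\in(0,1]^2$ with $(1/\beta_1-1)(1/\beta_2-1)\ge r^2$. Equal weights are therefore consistent exactly when they are at most $1/(1+|r|)$. Without weights, $\Delta=|r|$. For every $r\ne0$ the KT estimator then finds $n^{1/3+o(1)}$ communities in a pair of Erd\H{o}s--R\'enyi graphs.

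\paragraph{Dependence without correlation} Let $A^1$ and $A^2$ be independent uniform graphs, and let $A^3$ be their sum modulo $2$. The layers are pairwise independent, so $D(\tilde\mu^s\|\mu^s)+D(\tilde\mu^t\|\mu^t)\le D(\tilde\mu\|\mu)$ for $s\neq t$. Summing these three inequalities gives $\kappa(\mu,\one)\le3/2$, and a point mass gives equality. Hence $\Delta=1/2$ and the unweighted estimator diverges.

\paragraph{Persistent sparse edges} Take the sparse regime with $S^t=S$. At each step, an edge variable keeps its value with a fixed probability $\varphi>0$ and is otherwise redrawn. Assumption \ref{ass2} holds with $\psi_{ab}(\one)=S_{ab}\varphi^{T-1}$, so $\kappa_\infty=\sum_t\beta_t$. With $\zeta_n$ as in Theorem \ref{thm1}(i), the estimator is consistent if and only if $\sum_t\beta_t\le1$. However small $\varphi$ is, the whole collection can be given no more weight than a single graph.

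\appendices

\section{Proofs of the technical results}\label{app:A}

\subsection{Proof of Proposition \ref{prop:unif}}

Let $x_1,\dots,x_m\ge0$ be real numbers with sum $N$. Under the $\operatorname{Dirichlet}(1/2,\dots,1/2)$ law, the mean of $\prod_aq_a^{x_a}$ is
\[
I=\frac{\Gamma(m/2)\prod_a\Gamma(x_a+1/2)}{\Gamma(1/2)^m\,\Gamma(N+m/2)} .
\]
By Stirling's formula, $\Gamma(x+1/2)/(x/e)^x$ stays between two positive constants on $[0,\infty)$. Also $\Gamma(m/2)\ge1/2$. Finally $\Gamma(N+m/2)\le\Gamma(N+1/2)(N+m)^{(m-1)/2}$, because $(\log\Gamma)'(x)\le\log x$. Therefore
\begin{equation}\label{eq:dir}
\max_q\prod_aq_a^{x_a}=\prod_a(x_a/N)^{x_a}\le C^m(N+m)^{(m-1)/2}\,I .
\end{equation}
Both $\PP_\pi(z)\cL^\beta(z,\Pvec)$ and $\nu_k$ factor over the probability vectors in $\pi$ and the free entries of $\Pvec$. We apply \eqref{eq:dir} to each factor. A probability vector has $m=k$ and $N\le Tn$, and contributes $\frac{k-1}2\log n+Ck$. A free entry has $m=2$ and $N\le Tn^2$, and contributes $\log n+C$.

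The MLSBM has one vector and $Tk(k+1)/2$ free entries. The DynSBM has $k+1$ vectors and $k+Tk(k-1)/2$ free entries. In both cases the total is $R_k\log n+Ck^2$. Taking $z=Z$ gives \eqref{eq:k0}.

\subsection{Proof of Lemma \ref{lem:hc}}

(a) Homogeneity is clear, and the upper bound follows from $D(\tilde\mu^t\|\mu^t)\le D(\tilde\mu\|\mu)$. If $\mu$ is a product law, then $D(\tilde\mu\|\mu)-\sum_tD(\tilde\mu^t\|\mu^t)=D(\tilde\mu\|\otimes_t\tilde\mu^t)\ge0$. Conversely, suppose that $\kappa(\mu,\one)\le1$. Taking point masses for $\tilde\mu$ gives $\mu(x)\le\prod_t\mu^t(x_t)$ for all $x$. Both sides sum to one, so they are equal.

(b) Let $N=1$, and let $\mu$ be the law of $X_1$. We may assume that $\EE f_t=1$ and $M=\EE\prod_tf_t^{\gamma_t}>0$. For $\tilde\mu=\mu\prod_tf_t^{\gamma_t}/M$, Gibbs' inequality gives
\[
\log M=\sum_t\gamma_t\EE_{\tilde\mu}\log f_t-D(\tilde\mu\|\mu)\le\sum_t\gamma_tD(\tilde\mu^t\|\mu^t)-D(\tilde\mu\|\mu)\le0 .
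\]
For general $N$, apply this to $X_N$ with the other vectors fixed. Each $f_t$ is replaced by its mean over $X_N^t$, which is a function of $(X_1^t,\dots,X_{N-1}^t)$. The claim follows by induction.

(c) Write $\mu=\mu_{uv}$, and let $\kappa_{uv}$ denote the right side of \eqref{eq:sparse}. The point mass at a maximizing $x$ gives the ratio $(\kappa_{uv}\log(1/\rho_n)+O(1))/(\log(1/\rho_n)+O(1))$. This proves the lower bound.

For the upper bound, let $h(q,p)=q\log(q/p)-q+p\ge0$. Then $D(\cB(q)\|\cB(p))=h(q,p)+h(1-q,1-p)$, and $h(1-q,1-p)\le2(q-p)^2$ for $p\le1/2$. For small $p$ we also have
\[
h(q,p)\ge\frac{(q-p)^2}{2\sqrt p}\quad\text{if }q\le\sqrt p,\qquad
h(q,p)\ge(q-p)^2\Bigl(\frac12\log\frac1p-1\Bigr)\quad\text{if }q>\sqrt p .
\]
Hence $D(\cB(q)\|\cB(p))\le(1+o(1))h(q,p)$ as $p\to0$, uniformly in $q$. The function $h$ is convex and homogeneous, hence subadditive. With sums over the support of $\mu$, we get
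\[
\sum_t\beta_tD(\tilde\mu^t\|\mu^t)\le(1+o(1))\sum_x\Bigl(\sum_t\beta_tx_t\Bigr)h(\tilde\mu(x),\mu(x))\le(1+o(1))\,\kappa_{uv}D(\tilde\mu\|\mu).
\]
The last step uses the domination condition in Assumption \ref{ass2}.

(d) Let $\mu=\mu_{uv}$, and let $\bar\mu$ be the product of its marginals. By (a) we may assume that $\omega_n>0$. The law $\bar\mu$ is bounded below, so $\mu=(1-\eta)\bar\mu+\eta\mu'$, where $\eta=C\omega_n$ and $\mu'$ is a law with the same marginals. If $C_1$ is large, then $\eta\le1/2$.

Given $\tilde\mu$, put $f_t=\tilde\mu^t/\mu^t$ and $V=\sum_t\operatorname{Var}_\mu f_t$. The $f_t$ have mean one and are bounded by a constant. For $g\in[1/2,1]$, Taylor's formula gives $f_t^g\le1+g(f_t-1)-c(1-g)(f_t-1)^2$. It follows that
\[
\EE_{\bar\mu}\prod_tf_t^g\le1-c(1-g)V,\qquad
\EE_{\mu'}\prod_tf_t^g\le\EE_{\mu'}\prod_t\bigl(1+g(f_t-1)\bigr)\le1+CV .
\]
In the last product the linear terms have mean zero, and the others are bounded by the Cauchy--Schwarz inequality. For $g=1-C_1\omega_n$ with $C_1$ large, we obtain $\EE_\mu\prod_tf_t^g\le1$. Gibbs' inequality then gives $g\sum_tD(\tilde\mu^t\|\mu^t)=\EE_{\tilde\mu}\log\prod_tf_t^g\le D(\tilde\mu\|\mu)$.

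\section{Proofs for the consistency part}\label{app:B}

\subsection{Proof of Lemma \ref{lem:count}}

By Assumption \ref{ass1}, $y$ is determined by the $T$ sequences of rows $(S^t_{y_i^t\,\cdot})_{i\le n}$, and $m_t(z,y)$ depends only on the $t$-th sequence. For each $t$, bound $e^{-\lambda m_t}$ by the sum of the corresponding terms over the $k_0^k$ maps $\phi$. Summing over all sequences of rows gives at most $k_0^k(1+k_0e^{-\lambda})^n$. The product over $t$ proves the first claim.

Let $k<k_0$ and let $y$ be balanced. Each of the $k_0$ sets $\{i:y_i^1=a\}$ contains a group of at least $cn$ nodes on which $z_i^1$ is constant. Two of these groups, for some $a\ne b$, have the same value of $z_i^1$. Choose $t$ such that $S^t_{a\cdot}\ne S^t_{b\cdot}$, with $t=1$ in the DynSBM. Every map $\phi$ is wrong on one of the two groups, so $m_t(z,y)\ge cn$.

\subsection{Proof of Lemma \ref{lem:layer}}

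We use the following case of Finner's inequality \cite{Finner}. Suppose that the edges of a graph are independent, and that each event $H_i$ depends only on the pairs containing node $i$. Then for every set $I$ of nodes,
\begin{equation}\label{eq:finner}
\PP\Bigl(\bigcap_{i\in I}H_i\Bigr)\le\prod_{i\in I}\PP(H_i)^{1/2}.
\end{equation}
Fix $t$, write $d=d_n$, and let $N_b=\#\{j:y_j^t=b\}\ge cn$. Choose $\eta>0$, independent of $y$ and $n$, such that $\max_bN_b|S^t_{ab}-S^t_{a'b}|>6\eta n$ whenever $S^t_{a\cdot}\ne S^t_{a'\cdot}$. Put $X_{ib}=\sum_{j\ne i:\,y_j^t=b}A^t_{ij}$. Call node $i$ \emph{regular} if
\[
|X_{ib}-\rho_nN_bS^t_{y_i^tb}|\le\eta d\qquad\text{for all }b\in[k_0].
\]

(a) Given $Z=y$, the mean of $X_{ib}$ is within $1$ of $\rho_nN_bS^t_{y_i^tb}$. By Chernoff's bound there is $c_0>0$ such that, for large $n$, each node is irregular with probability at most $e^{-12c_0d}$. Let $s=\lfloor ne^{-c_0d}\rfloor$, and let $G_t(y)$ be the set of graphs with at most $s$ irregular nodes. By \eqref{eq:finner},
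\[
\PP(A^t\notin G_t(y)\mid Z=y)\le\Bigl(\frac{en}{s+1}\,e^{-6c_0d}\Bigr)^{s+1}\le e^{-4c_0d(s+1)} .
\]
This is at most $n^{-2}$, because either $c_0d\ge\frac12\log n$ or $s+1>\sqrt n$.

(b) The expectation equals $Q(G_t(y))$, where $Q=p(\cdot\mid z^t,P^t)$. For $l\in[k]$, let $M_{lb}=\sum_{j:\,y_j^t=b}P^t_{lz_j^t}$. If $z_i^t=l$, then the $Q$-mean of $X_{ib}$ is within $1$ of $M_{lb}$. Say that $a\in[k_0]$ \emph{fits} $l$ if $|M_{lb}-\rho_nN_bS^t_{ab}|\le3\eta d$ for all $b$. By the choice of $\eta$, all the communities that fit $l$ have the same row in $S^t$. Let $\phi(l)$ be one of them, or any community if there is none. The definition of $m_t=m_t(z,y)$ then provides a set $I$ of $m_t$ nodes $i$ such that $y_i^t$ does not fit $z_i^t$.

Let $i\in I$. For some $b$, regularity forces $X_{ib}$ into an interval that lies below $Cd$ and at distance $x\ge\eta d$ from its $Q$-mean. Chernoff's bound gives
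\[
Q(i\text{ is regular})\le\exp\Bigl\{-\frac{x^2}{2(Cd+x)}\Bigr\}\le e^{-8c_1d}
\]
for some $c_1>0$. If $m_t\le2s$, the claim is trivial. Otherwise, on $G_t(y)$ at least half of the nodes of $I$ are regular. By \eqref{eq:finner} and a union bound, $Q(G_t(y))\le2^{m_t}e^{-2c_1dm_t}\le e^{-c_1dm_t}$ for large $n$.

\section{Proofs for the overestimation part}\label{app:C}

\subsection{Proof of Proposition \ref{prop:up}}

We work given $Z$. Number the types so that $\bar\kappa_1\ge\dots\ge\bar\kappa_L$, and put $\bar\kappa_{L+1}=1$. For $u\le v$, keep in $\log\prod_t\Lambda_t^{\beta_t}$ only the terms from pairs of nodes with types $u$ and $v$. Let $\ell_{uv}(z)$ be the supremum of this quantity over all symmetric matrices $P^1,\dots,P^T\in[0,1]^{k\times k}$.

By \eqref{eq:dir}, $\ell_{uv}(z)\le\sum_t\beta_t\log f_t+Ck^2\log n$. Here $f_t$ is the likelihood ratio of layer $t$ on these pairs, averaged over independent $\operatorname{Beta}(1/2,1/2)$ entries, so $\EE f_t=1$. Since $\beta/\bar\kappa_v$ lies in the ribbon of $\mu_{uv}$, inequality \eqref{eq:hc} gives $\EE e^{\ell_{uv}(z)/\bar\kappa_v}\le n^{Ck^2}$. Define
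\[
M_j(z)=\sum_{u\le v\le j}\ell_{uv}(z)/\bar\kappa_v,\qquad j\in[L].
\]
The terms of this sum are independent, so $\EE e^{M_j(z)}\le n^{Ck^2}$. Moreover, $M_j(z)$ depends on $z$ only through the labels of the $n_1+\dots+n_j$ nodes of type at most $j$. By Markov's inequality and a union bound, with probability at least $1-(L+1)n^{-3}$ we have
\[
\max_zM_j(z)\le\tau(n_1+\dots+n_j)\log k+Ck^2\log n\ \text{ for all }j,\qquad
\sum_z\KT_k(z)\,e^{M_L(z)}\le n^{Ck^2}.
\]
These bounds therefore hold e.a.s.\ for all $k\le n$. Summation by parts gives
\[
\log\prod_t\Lambda_t^{\beta_t}\le\sum_{u\le v}\ell_{uv}(z)=M_L(z)+\sum_{j=1}^L(\bar\kappa_j-\bar\kappa_{j+1})M_j(z)
\le M_L(z)+\tau\sum_u(\bar\kappa_u-1)n_u\log k+Ck^2\log n .
\]
Exponentiating and averaging with respect to $\KT_k(z)$ proves \eqref{eq:up1}. Bounding $M_L$ by its maximum proves \eqref{eq:up2}.

\subsection{Proof of Lemma \ref{lem:test}}

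Write $\mu=\mu_{uv}$ and $B=(1-\delta)\log k$.

\emph{Dense regime.} By continuity, there is a law $\tilde\mu\ll\mu$ with rational masses such that $\tilde D=D(\tilde\mu\|\mu)>0$ and $\sum_t\beta_tD(\tilde\mu^t\|\mu^t)\ge(1-\delta)\kappa_{uv}\tilde D$. Let $w$ be the largest multiple of the common denominator of these masses with $w\tilde D\le B$. For large $k$ we have $w\tilde D\ge(1-2\delta)\log k$.

Let $E$ be the set of sequences with empirical law $\tilde\mu$, and let $\cB(q^t)=\tilde\mu^t$. On $E$, the left side of \eqref{eq:test} equals $w\sum_t\beta_tD(\tilde\mu^t\|\mu^t)$, so \eqref{eq:test} holds. The standard bound on type classes \cite{CK} gives $\varpi\ge(w+1)^{-2^T}e^{-w\tilde D}$. For large $k$ it follows that $\varpi\ge k^{-1+\delta/2}$ and $w/\varpi\le k\le\sqrt n$.

\emph{Sparse regime.} Let $x$ attain the maximum in \eqref{eq:sparse}, and set
\[
g=\log(1/\rho_n),\qquad j=\lceil B/g\rceil,\qquad\lambda=B/j,\qquad w=\lceil je^{-\lambda}/\rho_n\rceil .
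\]
Then $\lambda\le g$, so $j\le w\le2je^{-\lambda}/\rho_n$. Let $E$ consist of the sequences with $j$ entries equal to $x$ and all the others equal to $0$. Since $\mu(x)\ge c\rho_n$ and $\mu(0)\ge1-C\rho_n$,
\[
\varpi\ge\bigl(w\mu(x)/j\bigr)^j\mu(0)^w\ge e^{-B-Cj}.
\]
Put $q^t=j/w$ if $x_t=1$, and $\cB(q^t)=\mu^t$ otherwise. We have $D(\cB(q)\|\cB(p))\ge q\log(q/p)-q$. Hence on $E$ the left side of \eqref{eq:test} is at least
\[
\kappa_{uv}\,j\Bigl(\log\frac{j}{Cw\rho_n}-1\Bigr)\ge\kappa_{uv}(B-Cj).
\]
Since $j\le1+B/g$ and $g\to\infty$, we have $Cj\le\frac\delta2\log k$ for large $k$ and $n$. This proves \eqref{eq:test} and the lower bound on $\varpi$.

It remains to bound $w/\varpi$. If $j=1$, then $\lambda=B$ and $w/\varpi\le C/\rho_n=Cn/d_n$. If $j\ge2$, then $\lambda\ge g/2$ and $1/\rho_n\le k$. In that case $w\le2j\sqrt k$, so $w/\varpi\le Ck^{3/2}\log k\le Cn^{3/4}\log n$.

\subsection{Proof of Proposition \ref{prop:low}}

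It is enough to prove the bound for small $\delta$, with $C\delta$ in place of $\delta$ and $C$ independent of $\delta$. Let $U=\{u:\kappa_u>1\}$, and assume that $(1-3\delta)\kappa_u>1$ for all $u\in U$. For $u\in U$, choose $v(u)$ with $\kappa_{uv(u)}=\kappa_u$, and let $w_u,q_u,E_u,\varpi_u$ be given by Lemma \ref{lem:test} for this pair. Put $K_u=\lceil\varpi_u^{-1}\log(1/\delta)\rceil$.

\emph{The labeling.} Condition on a balanced $Z$ such that $n_u\ge(p_u-\delta/4)n$ for all $u$; this holds e.a.s. For $u\in U$ and $l\in[K_u]$, choose an ordered group $H_{ul}$ of $w_u$ nodes of type $v(u)$. The groups are disjoint and are chosen without looking at $A$. We call their members \emph{hubs}. The number of hubs is $h=\sum_uK_uw_u=o(n)$, uniformly in $k$, so the choice is possible for large $n$.

A node $i$ of type $u\in U$ that is not a hub \emph{follows} $H_{ul}$ if $l$ is the first index such that $(A_{ij})_{j\in H_{ul}}\in E_u$. It follows some group with probability $1-(1-\varpi_u)^{K_u}\ge1-\delta$. These events involve disjoint sets of pairs for different $i$, so they are independent. By Hoeffding's inequality, the number $N_u$ of followers of type $u$ is at least $(p_u-2\delta)n$, except with probability exponentially small in $n$. This therefore holds e.a.s.\ for all $k_\delta\le k\le\sqrt n$.

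Give one label to each group $H_{ul}$ and another to its followers. Label all remaining nodes by their type. This uses $k'=L+2\sum_uK_u$ labels, and $k'\le k/T$ if $k_\delta$ is large. Each label corresponds to a single type.

\emph{The parameters.} Between two labels, use the true connection probabilities of their types, with one exception: between $H_{ul}$ and its followers, use $q_u$. By \eqref{eq:test},
\[
\log\frac{\cL^\beta(z,\Pvec)}{\cL_0}\ge\sum_{u\in U}N_u(1-3\delta)\kappa_u\log k .
\]
Let $\pi$ give mass at least $1/(2L)$ to each type label and at least $1/(2k)$ to each of the other $k'-L$ labels. Then $\log\PP_\pi(z)\ge-n\log(2L)-(h+\sum_uN_u)\log k$. Adding the two bounds gives, for large $k_\delta$ and $n$,
\begin{equation}\label{eq:gain}
\log\frac{\PP_\pi(z)\cL^\beta(z,\Pvec)}{\cL_0}\ge(\Delta-C\delta)\,n\log k .
\end{equation}
In the MLSBM, these parameters belong to $\Theta^k$ once we add $k-k'$ labels of mass zero.

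In the DynSBM, use the $Tk'\le k$ states $(a,t)\in[k']\times[T]$. The chain starts at $(a,1)$ with probability $\pi_a$, and for $t<T$ it moves from $(a,t)$ to $(a,t+1)$ with probability one. At all times, the connection probability between $(a,t)$ and $(b,t)$ is $P^t_{ab}$, and all other entries are $1/2$. The constraint on the diagonal is satisfied, and the left side of \eqref{eq:gain} is unchanged. In both models, Proposition \ref{prop:unif} completes the proof.

\section{Proofs for vanishing dependence}\label{app:D}

\subsection{Proof of Lemma \ref{lem:small}}

Let $k\le k_0$ and let $y$ be balanced. We first show that, for large $n$, at most $k_0!\,(nk_0)^m$ labelings $z\in[k]^n$ satisfy $m(z,y)=m$. Outside a set of at most $m$ nodes, $z_i$ determines all the rows $S^t_{y_i\,\cdot}$, and hence determines $y_i$. If $m$ is smaller than the size of every true community, then all $k_0$ communities occur outside this set. Since $k\le k_0$, the labeling $z$ agrees there with $y$ up to a permutation of the labels, and the count follows. Otherwise $m\ge cn$, and we use $k_0^n\le n^m$.

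Put $\Lambda^*(z)=\sup_\Pvec\prod_t\Lambda_t$. By \eqref{eq:dir}, $\Lambda^*(z)^{1/T}\le n^C\int\prod_t\Lambda_t^{1/T}d\nu_k$. The vector $\one/T$ lies in every ribbon, so \eqref{eq:key1} and the count above give
\[
\EE\Bigl[1_\cG\sum_z\Lambda^*(z)^{1/T}e^{c_2nm(z,y)/2}\Bigm|Z=y\Bigr]\le n^C\sum_ze^{-c_2nm(z,y)/2}\le2k_0!\,n^C .
\]
By Markov's inequality, with probability tending to one we have $\Lambda^*(z)\le n^Ce^{-c_2nm(z,Z)/2}$ for all $z$. In that case
\[
\frac{\KT_k^\one(A)}{W}\le n^C\sum_z\KT_k(z)\,\frac{e^{-c_2nm(z,Z)/2}}{\PP_{\pi^0}(Z)} .
\]
The last sum has bounded expectation by Lemma \ref{lem:count}. It is therefore at most $n$ with probability tending to one.

\subsection{Proof of Lemma \ref{lem:split}}

Let the communities $a,b$, possibly equal, and the layers $s\ne t$ attain $r_n$. Condition on a balanced $Z$. Let $V$ be the set of nodes in $a$ or $b$, and let $\mathcal I$ be the set of pairs with one node in $a$ and the other in $b$. Then $|\mathcal I|\ge cn^2$. For $\{i,j\}\in\mathcal I$, let $X_{ij}$ and $X'_{ij}$ be the standardized versions of $A^s_{ij}$ and $A^t_{ij}$. They are bounded, and after a change of sign if necessary, $\EE X_{ij}X'_{ij}=r_n$. Put $\vartheta=\sqrt{\lambda_n/n}$.

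Split each of $a$ and $b$ into two communities of equal probability, marked $+1$ and $-1$. Each $\sigma\in\{\pm1\}^V$ defines a different labeling with at most $k_0+2$ labels, of probability $2^{-|V|}\PP_{\pi^0}(Z)$. For a standardized $\cB(p)$ variable $X$, the likelihood ratio of $\cB(p+x\sqrt{p(1-p)})$ to $\cB(p)$ is $1+xX$. For large $n$, we can thus choose $\Pvec$ so that the likelihood ratio of the labeling defined by $\sigma$ is
\[
Y_\sigma=\prod_{\{i,j\}\in\mathcal I}(1+\vartheta\sigma_i\sigma_jX_{ij})(1+\vartheta\sigma_i\sigma_jX'_{ij}).
\]
With $Y=2^{-|V|}\sum_\sigma Y_\sigma$, Proposition \ref{prop:unif} gives $\KT^\one_{k_0+2}(A)\ge n^{-C}WY$. Moreover,
\[
\EE Y=(1+\vartheta^2r_n)^{|\mathcal I|}\ge\exp(c\lambda_nnr_n).
\]

For the second moment, write $\chi=\sigma_i\sigma_j$ and $\chi'=\sigma'_i\sigma'_j$. The pair $\{i,j\}$ contributes to $\EE[Y_\sigma Y_{\sigma'}]$ the factor
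\[
(1+\vartheta^2r_n)^2+\vartheta^4\operatorname{Var}(XX')+\vartheta^3(\chi+\chi')\,\EE[XX'(X+X')]+\vartheta^2\chi\chi'\,\EE(X+X')^2 .
\]
The coefficients are the same for all pairs. Let $J(\sigma)=|\sum_{\mathcal I}\sigma_i\sigma_j|$, and let $\sigma,\sigma'$ be independent and uniform. Using $1+x\le e^x$, we obtain
\[
\frac{\EE Y^2}{(\EE Y)^2}\le\EE_{\sigma,\sigma'}\exp\Bigl\{C\lambda_n^2+\frac{C\lambda_n}{n}\bigl(J(\sigma)+J(\sigma')+J(\sigma\sigma')\bigr)\Bigr\}.
\]
We have $J(\sigma)\le\Sigma_a^2+\Sigma_b^2+n$, where $\Sigma_a$ and $\Sigma_b$ are the sums of the signs over the two communities. A sum $\Sigma$ of at most $n$ independent uniform signs satisfies $\EE e^{x\Sigma^2/n}\le(1-2x)^{-1/2}$ for $0\le x<1/2$. Each of $\sigma$, $\sigma'$ and $\sigma\sigma'$ is uniform, so H\"older's inequality with six factors gives $\EE Y^2/(\EE Y)^2\le1+C\lambda_n$. By Chebyshev's inequality, $Y\ge\frac12\EE Y$ with probability at least $1-C\lambda_n$, which proves the lemma.

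\begin{thebibliography}{99}

\bibitem{HLL} P. W. Holland, K. B. Laskey, and S. Leinhardt, ``Stochastic blockmodels: First steps,'' \emph{Social Networks}, vol. 5, 1983.

\bibitem{DPR} J.-J. Daudin, F. Picard, and S. Robin, ``A mixture model for random graphs,'' \emph{Stat. Comput.}, vol. 18, 2008.

\bibitem{CoLa} E. C\^ome and P. Latouche, ``Model selection and clustering in stochastic block models based on the exact integrated complete data likelihood,'' \emph{Stat. Model.}, vol. 15, 2015.

\bibitem{LBA} P. Latouche, E. Birmel\'e, and C. Ambroise, ``Variational Bayesian inference and complexity control for stochastic block models,'' \emph{Stat. Model.}, vol. 12, 2012.

\bibitem{WB} Y. X. R. Wang and P. J. Bickel, ``Likelihood-based model selection for stochastic block models,'' \emph{Ann. Statist.}, vol. 45, 2017.

\bibitem{Hu} J. Hu, H. Qin, T. Yan, and Y. Zhao, ``Corrected Bayesian information criterion for stochastic block models,'' \emph{J. Amer. Statist. Assoc.}, vol. 115, 2020.

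\bibitem{CL} A. Cerqueira and F. Leonardi, ``Estimation of the number of communities in the stochastic block model,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.

\bibitem{KT} R. Krichevsky and V. Trofimov, ``The performance of universal encoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.

\bibitem{LN} C.-C. Liu and P. Narayan, ``Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.

\bibitem{GB} E. Gassiat and S. Boucheron, ``Optimal error exponents in hidden Markov models order estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.

\bibitem{CB} A. Cerqueira and F. Baptist\~ao, ``Normalized likelihood criteria for model selection in the stochastic block model,'' arXiv:2604.10205, 2026.

\bibitem{CLM} A. Cerqueira, F. Leonardi, and C. Matias, ``Sharp penalization for stochastic block model order estimation,'' arXiv:2612.10641, 2026.

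\bibitem{Arts} L. Arts, ``Consistent model selection in a collection of stochastic block models,'' arXiv:2502.03848, 2025.

\bibitem{MM} C. Matias and V. Miele, ``Statistical clustering of temporal networks through a dynamic stochastic block model,'' \emph{J. R. Stat. Soc. B}, vol. 79, 2017.

\bibitem{BDLB} P. Barbillon, S. Donnet, E. Lazega, and A. Bar-Hen, ``Stochastic block models for multiplex networks: An application to a multilevel network of researchers,'' \emph{J. R. Stat. Soc. A}, vol. 180, 2017.

\bibitem{PHP} A. R. Pamfil, S. D. Howison, and M. A. Porter, ``Inference of edge correlations in multilayer networks,'' \emph{Phys. Rev. E}, vol. 102, 2020.

\bibitem{ADL} K. Avrachenkov, M. Dreveton, and L. Leskel\"a, ``Community recovery in non-binary and temporal stochastic block models,'' arXiv:2008.04790, 2020.

\bibitem{JLY} B. Jiang, J. Li, and Q. Yao, ``Autoregressive networks,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.

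\bibitem{Shi} D. Shi, H. Zhang, T. Wang, and J. Wang, ``A multilayer probit network model for community detection with dependent edges and layers,'' arXiv:2601.09161, 2026.

\bibitem{SYF} D. Franco Salda\~na, Y. Yu, and Y. Feng, ``How many communities are there?'' \emph{J. Comput. Graph. Statist.}, vol. 26, 2017.

\bibitem{CCB} D. Cai, T. Campbell, and T. Broderick, ``Finite mixture models do not reliably learn the number of components,'' in \emph{Proc. ICML}, 2021.

\bibitem{GvO} P. Gr\"unwald and T. van Ommen, ``Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it,'' \emph{Bayesian Anal.}, vol. 12, 2017.

\bibitem{MD} J. W. Miller and D. B. Dunson, ``Robust Bayesian inference via coarsening,'' \emph{J. Amer. Statist. Assoc.}, vol. 114, 2019.

\bibitem{AG} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol. 4, 1976.

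\bibitem{CCE} E. A. Carlen and D. Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol. 19, 2009.

\bibitem{Nair} C. Nair, ``Equivalent formulations of hypercontractivity using information measures,'' in \emph{Int. Zurich Seminar on Communications}, 2014.

\bibitem{BG} S. Beigi and A. Gohari, ``$\Phi$-entropic measures of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.

\bibitem{ALR} M. Aizenman, J. L. Lebowitz, and D. Ruelle, ``Some rigorous results on the Sherrington--Kirkpatrick spin glass model,'' \emph{Comm. Math. Phys.}, vol. 112, 1987.

\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.

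\bibitem{Finner} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol. 20, 1992.

\end{thebibliography}

\end{document}
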